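# The critical dimension of Bayesian nonparametric tests for multivariate locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noninformative Dirichlet process posterior of the spatial median when the dimension $k$ grows with the sample size $n$. We give an explicit formula for this posterior and a necessary and sufficient condition for a Bernstein–von Mises theorem in total variation. For well-conditioned distributions the condition is $k^3/n^2+\beta/n\to0$, where $\beta$ is Mardia's skewness of the spatial sign. Under central symmetry the critical dimension is therefore $n^{2/3}$. The proof rests on a dimension-free normal approximation for Dirichlet-type weighted sums, together with its converse. Under symmetry we also find the size and power of the one-sample and two-sample credible-region tests. They keep their level when $k=o(n^{2/3})$ and cease to be distribution-free at order $n^{2/3}$. Beyond that order, the size tends to one for normal data and to zero for some normal scale mixtures.

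*Keywords:* Bayesian bootstrap; Bernstein–von Mises theorem; credible region; high dimension; spatial median.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations from a distribution $P$ on $\mathbb R^k$, with spatial median
$$\theta(P)=\arg\min_\theta P(|Y-\theta|-|Y|).$$
Bhattacharya and Ghosal (2020) test a hypothesis about $\theta(P)$ by checking whether a posterior credible ellipsoid contains the null value. Their procedure uses the noninformative limit of the Dirichlet process posterior, that is, the Bayesian bootstrap. The posterior $\Pi_n$ of $\theta(P)$ is then the conditional law of
$$\theta_W=\arg\min_\theta\sum_{i=1}^nW_i|Y_i-\theta|,\qquad W_1,\dots,W_n\overset{iid}{\sim}\mathrm{Exp}(1). \tag{1}$$

Their theory is for fixed $k$, where the test has the same first-order behaviour as the spatial sign test. They regard $\Pi_n$ as analytically unavailable, and they argue from its $n^{-1/2}$ contraction rate that dimension does not harm the test. For multivariate use, one needs to know how large $k$ can be before this posterior ceases to be normal and before its credible ellipsoids cease to be confidence regions.

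We answer both questions. Theorem 1 gives $\Pi_n$ exactly. Theorem 2 bounds the total variation distance of an exponentially weighted sum of vectors from normality by its third and fourth cumulants, with an absolute constant, and provides a converse. Theorems 3 and 4 derive a necessary and sufficient condition for the normality of $\Pi_n$, first in terms of the data and then in terms of $P$. Theorem 5 treats the tests. For example, if $P$ is spherically symmetric with radius $R$ and $k^3/n^2\to c$, the one-sample test of nominal level $\alpha$ has size
$$\Phi\left(-z_\alpha+\Big\{2-\frac{\mathbb ER^{-2}}{(\mathbb ER^{-1})^2}\Big\}\sqrt{c/2}\right)+o(1), \tag{2}$$
where $z_\alpha=\Phi^{-1}(1-\alpha)$.

Section 2 reviews earlier work. Section 3 describes the posterior, Section 4 treats the tests, and Section 5 gives examples. The proofs are in Section 6, followed by a discussion in Section 7.

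## 2. Overview of existing results

Exact laws are known for means of a Dirichlet process (Cifarelli and Regazzini 1990) and for its univariate quantiles (Hjort and Petrone 2007). Skovgaard (1990) expresses the density of a minimum contrast estimator through a conditional expectation of a Hessian determinant. We obtain an elementary integrand by using the fixed-point equation of Weiszfeld (1937) as a change of variables.

For fixed $k$, Bhattacharya and Ghosal (2022) prove weak convergence of the rescaled posterior of the spatial median to a normal law. Ray and van der Vaart (2021) treat linear functionals. In parametric models of growing dimension, early total variation results need roughly $k^3=o(n)$ or more (Ghosal 2000; Boucheron and Gassiat 2009). Katsevich (2023) reaches $k^2=o(n)$ for generalized linear and multinomial models.

The entropic central limit theorem of Bubeck and Ganguly (2018) applies to $k$-dimensional projections of $n$ independent variables. Its bound is of order at least $k^2/n$, so it also stops at $k=\sqrt n$. To pass that point we combine the cumulant expansion in Stein's method (Barbour 1986; see also Fathi 2021) with a smoothing inequality of Bobkov, Chistyakov and Götze (2014).

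On the frequentist side, Cheng, Peng and Zou (2023) approximate the law of the sample spatial median in much higher dimensions, but over rectangles only. The exponent $2/3$ is familiar from chi-square approximations of parametric test statistics (Portnoy 1988; He et al. 2021). Zou et al. (2014) showed, for tests of sphericity, that estimating the centre causes a bias involving inverse moments of the radius. A related effect appears in (2).

## 3. The posterior distribution of the spatial median

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|$ for the operator norm, and $U(y)=y/|y|$. Let $\xi_i=W_i-1$ and $\operatorname{Ave}(x_i)=n^{-1}\sum_ix_i$. Total variation distance is denoted by $d_{TV}$, and $d_{TV}(\cdot,\mathcal N)$ is its infimum over all nonsingular normal laws. The constants $c,C$ never depend on $n$ or $k$.

### 3.1 The exact law

For $q$ in the unit simplex of $\mathbb R^n$, put
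$$m_q=\sum_iq_iY_i,\qquad K(q)=\sum_iq_iU(Y_i-m_q)U(Y_i-m_q)^T.$$

**Theorem 1.** *Suppose that $Y_1,\dots,Y_n$ do not lie on a line. For every Borel set $A$ containing no observation,*
$$\Pi_n(A)=(n-1)!\int_{\{m_q\in A\}}\frac{\prod_i|Y_i-m_q|}{\big(\sum_iq_i|Y_i-m_q|\big)^n}\,\det\{I-K(q)\}\,dq_1\cdots dq_{n-1}.$$
*The remaining mass lies on the observations.*

### 3.2 Linear functionals

For vectors $v_1,\dots,v_n$ spanning $\mathbb R^k$, define
$$a_i=\Big(\sum_jv_jv_j^T\Big)^{-1/2}v_i,\qquad p_{ij}=a_i^Ta_j,\qquad T_r=\sum_ia_i^{\otimes r},$$
$$\kappa(v_1,\dots,v_n)=|T_3|+|T_4|=\Big(\sum_{i,j}p_{ij}^3\Big)^{1/2}+\Big(\sum_{i,j}p_{ij}^4\Big)^{1/2}.$$
The vector $X=\sum_i\xi_ia_i$ is centred and has identity covariance. Its third and fourth cumulants are $2T_3$ and $6T_4$. When the $v_i$ sum to zero, $n|T_3|^2$ is the sample skewness of Mardia (1970).

**Theorem 2.** *There is an absolute constant $C$ such that, for all $k$, $n$ and $v_1,\dots,v_n$,*
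$$d_{TV}\{X,\mathrm N_k(0,I)\}\le C\kappa .$$
*Conversely, along any sequence of configurations, $d_{TV}(X,\mathcal N)\to0$ implies $\kappa\to0$, and $\kappa\to\infty$ implies $d_{TV}(X,\mathcal N)\to1$.*

The two directions rely on the following lemmas.

**Lemma 1.** *There are absolute constants $c_0,C$ with the following property. If $\sum_i|a_i|^8\le c_0$, the indices can be divided into eight blocks $I_l$ such that each $X_l=\sum_{i\in I_l}\xi_ia_i$ admits a random vector $\psi_l=\psi_l(X_l)$ with*
$$\mathbb E\psi_l\psi_l^T\preceq CI,\qquad \mathbb E\nabla f(X_l)=\mathbb E f(X_l)\psi_l\quad\text{for all }f\in C_c^\infty(\mathbb R^k).$$

**Lemma 2.** *Along a sequence of configurations, let $H$ be a random variable, possibly dependent on $X$, with $\sqrt k(H-1)\to0$ in probability. If $\limsup d_{TV}(X/H,\mathcal N)<1$, then $\kappa=O(1)$. If $d_{TV}(X/H,\mathcal N)\to0$, then $\kappa\to0$.*

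### 3.3 The Bernstein–von Mises theorem

Let $\hat\theta$ be the sample spatial median. When it is not an observation, put
$$d_i=|Y_i-\hat\theta|,\qquad u_i=U(Y_i-\hat\theta),\qquad D=\sum_id_i^{-1},\qquad b_i=\frac n{Dd_i}, \tag{3}$$
$$\hat\Sigma=\operatorname{Ave}(u_iu_i^T),\qquad \hat S=n\hat\Sigma/D^2,\qquad \kappa_n=\kappa(u_1,\dots,u_n).$$
Then $\sum_iu_i=0$ and $\operatorname{Ave}(b_i)=1$. The next result involves no sampling model.

**Theorem 3.** *Consider any sequence of data sets for which $\hat\theta$ is not an observation, $\hat\Sigma$ is nonsingular, and*
$$k=o(n),\qquad\|\hat\Sigma\|\to0,\qquad\operatorname{Ave}(b_i^4)=O(1).$$
*The following are equivalent:*

1. $\kappa_n\to0$;
2. $d_{TV}\{\Pi_n,\mathrm N_k(\hat\theta,\hat S)\}\to0$;
3. $d_{TV}(\Pi_n,\mathcal N)\to0$.

*If $\kappa_n\to\infty$, then $d_{TV}(\Pi_n,\mathcal N)\to1$.*

The link with Theorem 2 is a linearization that holds in total variation.

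**Lemma 3.** *Under the conditions of Theorem 3, form $X$ from $u_1,\dots,u_n$ and let $H=\operatorname{Ave}(b_iW_i)$. Then*
$$d_{TV}\{\hat S^{-1/2}(\theta_W-\hat\theta),\,X/H\}\to0.$$

Now let the data be i.i.d. from a distribution $P^\star$, which may change with $n$. Write
$$\theta^\star=\theta(P^\star),\quad R=|Y-\theta^\star|,\quad U=U(Y-\theta^\star),\quad \Sigma=\mathbb EUU^T,\quad\zeta=\mathbb ER^{-1},\quad\tau=\frac1{\zeta R}.$$
A subscript $i$ denotes the value at $Y_i$.

**Assumption 1.** $k\to\infty$, $k\log k=o(n)$, and the eigenvalues of $k\Sigma$ lie in $[C^{-1},C]$.

**Assumption 2.** $\zeta<\infty$ and $\mathbb E\tau^8+\mathbb E\tau^{-\delta}\le C$ for some fixed $\delta>0$.

In particular, $R>0$ almost surely and $\mathbb EU=0$. Mardia's skewness of the spatial sign is
$$\beta=\mathbb E(U_1^T\Sigma^{-1}U_2)^3 .$$
It satisfies $0\le\beta\le Ck^2$ and vanishes under central symmetry.

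**Theorem 4.** *Under Assumptions 1–2, let $\gamma_n=k^3/n^2+\beta/n$. Then*
$$d_{TV}\{\Pi_n,\mathrm N_k(\hat\theta,\hat S)\}\to0\ \text{in probability}\quad\Longleftrightarrow\quad\gamma_n\to0.$$
*The same equivalence holds for $d_{TV}(\Pi_n,\mathcal N)$. If $\gamma_n\to\infty$, then $d_{TV}(\Pi_n,\mathcal N)\to1$ in probability.*

Thus $k=o(\sqrt n)$ always suffices, and $k=o(n^{2/3})$ is always necessary. The latter condition is sufficient under symmetry. Past the threshold, no choice of centre and covariance restores normality.

For two independent samples that each satisfy $\gamma_n\to0$, taking convolutions gives the normal approximation for the posterior of the difference of the medians.

The next lemma verifies the conditions of Theorem 3.

**Lemma 4.** *Under Assumptions 1–2, $\hat\theta$ is not an observation with probability tending to one. With $s_i=R_i/d_i$,*
$$\max_i\frac{|s_i-1|+|u_i-U_i|}{\tau_i}=O_P(n^{-1/2}),\qquad\max_i|s_i-1|=O_P(n^{-3/8}),\qquad\sum_i(s_i-1)^2=o_P(1).$$
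*Moreover, $D=n\zeta\{1+O_P(n^{-3/8})\}$ and $\operatorname{Ave}(b_i^8)=O_P(1)$. Both $\hat\Sigma$ and $\operatorname{Ave}(U_iU_i^T)$ equal $\Sigma^{1/2}\{I+o_P(1)\}\Sigma^{1/2}$, with the error in operator norm.*

## 4. Asymptotic size and power

We treat the two tests together. In the one-sample problem the parameter is $\phi=\theta(P)$, with null value $\phi_0$. In the two-sample problem it is $\phi=\theta(P^{(1)})-\theta(P^{(2)})$, with $\phi_0=0$ and independent samples of sizes $n_1\asymp n_2\asymp n$.

Let $\bar\phi$ and $S$ be the exact posterior mean and covariance of $\phi$. Let $r_{1-\alpha}$ be the posterior $(1-\alpha)$-quantile of $(\phi-\bar\phi)^TS^{-1}(\phi-\bar\phi)$. The test of Bhattacharya and Ghosal (2020) rejects when
$$T=(\bar\phi-\phi_0)^TS^{-1}(\bar\phi-\phi_0)>r_{1-\alpha}.$$

Index the samples by $j$, with only $j=1$ in the one-sample problem. Define
$$\Omega=\sum_j\frac{\Sigma_j}{n_j\zeta_j^2},\qquad t_j=\frac{\mathbb E_j(U^T\Omega^{-1}U)}{n_j\zeta_j^2},\qquad t_j'=\frac{\mathbb E_j(\tau\,U^T\Omega^{-1}U)}{n_j\zeta_j^2},$$
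$$A_n=\sum_j\frac{2t_jt_j'-t_j^2\,\mathbb E_j\tau^2}{n_j},\qquad\Delta_n=(\phi^\star-\phi_0)^T\Omega^{-1}(\phi^\star-\phi_0),$$
where $\phi^\star$ is the true value. Under Assumptions 1–2 we have $t_j,t_j'\le Ck$, so $A_n=O(k^2/n)$.

**Theorem 5.** *Suppose that each sampled distribution is centrally symmetric and satisfies Assumptions 1–2, and that $\Delta_n=O(\sqrt k)$. Then, for some $Z_n\rightsquigarrow\mathrm N(0,1)$,*
$$\frac{T-r_{1-\alpha}}{\sqrt{2k}}=Z_n-z_\alpha+\frac{A_n+\Delta_n}{\sqrt{2k}}+o_P\Big(1+\frac{k^{3/2}}n\Big). \tag{4}$$
*Consequently:*

1. *If $k=O(n^{2/3})$, the rejection probability is $\Phi\{-z_\alpha+(A_n+\Delta_n)/\sqrt{2k}\}+o(1)$. In particular, the size tends to $\alpha$ when $k=o(n^{2/3})$.*
2. *If $k/n^{2/3}\to\infty$, the rejection probability tends to one when $\liminf nA_n/k^2>0$, and to zero when $\limsup nA_n/k^2<0$.*

Total variation bounds do not control $S$ accurately enough for (4). We use the following lemma, in which
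$$\varepsilon_n=k^{-1/2}+k/n\ \ge\ n^{-1/3}.$$

**Lemma 5.** *Consider data sets with $k\to\infty$, the eigenvalues of $k\hat\Sigma$ in $[C^{-1},C]$, $\operatorname{Ave}(b_i^8)\le C$ and $\min_ib_i\ge n^{-C}$. Then, with expectation taken over the weights,*
$$\theta_W-\hat\theta=D^{-1}\sum_i\xi_iu_i+e,\qquad\mathbb E\,ee^T\preceq o(\varepsilon_n^2)\hat S.$$

## 5. Examples

If $P^\star$ is spherically symmetric, then $R$ and $U$ are independent. In the one-sample problem $t_1=t_1'=k$, so $A_n=(2-\mathbb E\tau^2)k^2/n$. This gives (2).

For a normal scale mixture $Y=\sigma Z$ satisfying Assumption 2, $\mathbb E\tau^2\to\mathbb E\sigma^{-2}/(\mathbb E\sigma^{-1})^2$. The table gives limiting sizes at $\alpha=0.05$ when $k^3/n^2\to c$. The entries are computed from Theorem 5.

| Distribution | $\lim\mathbb E\tau^2$ | $c=0$ | $c=1/4$ | $c=1$ | $c=4$ | $c=\infty$ |
|---|---|---|---|---|---|---|
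| $\mathrm N_k(0,I)$ | $1$ | 0.05 | 0.098 | 0.174 | 0.409 | 1 |
| Spherical $t_1$ | $\pi/2$ | 0.05 | 0.068 | 0.090 | 0.150 | 1 |
| $0.1\,\mathrm N_k(0,I)+0.9\,\mathrm N_k(0,100I)$ | $3.02$ | 0.05 | 0.022 | 0.009 | 0.001 | 0 |

Asymmetry can lower the critical dimension in Theorem 4. If $Y$ is uniform on the $k+1$ vertices of a regular simplex, then $\beta=k(k-1)$. The posterior is then asymptotically normal exactly when $k=o(\sqrt n)$. Both ends of the range from $\sqrt n$ to $n^{2/3}$ are therefore attained.

## 6. Proofs

We prove Theorem 1 first, then the lemmas, and then the remaining theorems. A limit that holds along every sequence of data sets obeying given bounds is uniform over those data sets. It therefore holds in probability when the bounds do.

**Proof of Theorem 1.** The objective in (1) is strictly convex. A point $\theta$ other than an observation minimizes it if and only if $\sum_iW_iU(Y_i-\theta)=0$. Equivalently,
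$$\theta=\frac{\sum_iq_iY_i}{\sum_iq_i},\qquad q_i=\frac{W_i}{|Y_i-\theta|}.$$
Extend $m_q$ and $K(q)$ to $(0,\infty)^n$ as homogeneous functions of degree zero. Then $q\mapsto(q_i|Y_i-m_q|)_i$ is a smooth bijection from $\{q:m_q\text{ is not an observation}\}$ onto $\{W:\theta_W\text{ is not an observation}\}$. Its Jacobian matrix has entries
$$|Y_j-m_q|\Big\{\delta_{ij}-\frac{q_i}{\sum_lq_l}U(Y_i-m_q)^TU(Y_j-m_q)\Big\}.$$
By Sylvester's determinant identity, $q$ has the subprobability density
$$\exp\Big(-\sum_iq_i|Y_i-m_q|\Big)\prod_i|Y_i-m_q|\,\det\{I-K(q)\}. \tag{5}$$
Integrating out the scale $\sum_iq_i$ gives the result. ∎

**Proof of Lemma 1.** Write $W_i=V_i\Gamma_i$ with independent $V_i\sim\mathrm{Be}(1,2)$ and $\Gamma_i\sim\mathrm{Ga}(3,1)$. We have $\mathbb EV_i^2=1/6$, and $\Gamma_i$ has Fisher information one for location.

Assign the indices independently and uniformly to 24 groups. For a group $J$, let $N_J=\sum_{i\in J}V_i^2a_ia_i^T$, which has mean $I/144$. The noncommutative Khintchine inequality (Lust-Piquard 1986) states that
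$$\mathbb E\operatorname{tr}\Big(\sum_i\pm M_i\Big)^6\le C\operatorname{tr}\Big(\sum_iM_i^2\Big)^3$$
for symmetric matrices and independent fair signs. After symmetrization it gives
$$\mathbb E\|N_J-I/144\|^6\le C\operatorname{tr}\Big(\sum_i|a_i|^2a_ia_i^T\Big)^3\le C\sum_i|a_i|^8.$$
The last step is Jensen's inequality with weights $(a_i^Tv)^2$, summed over an orthonormal eigenbasis of vectors $v$. If $c_0$ is small, we can therefore fix an assignment for which, with probability at least $3/4$ over the $V_i$, all 24 matrices satisfy $N_J\succeq I/288$.

Fix a group $J$ and a unit vector $v$. The sum $\sum_{i\in J}W_ia_i$ has a log-concave density $p$. Given the $V_i$, translating this sum by $tv$ is achieved by translating $(\Gamma_i)_{i\in J}$ by $(tV_ia_i^TN_J^{-1}v)_{i\in J}$. When $N_J\succeq I/288$, this vector has length at most $17t$, so the conditional total variation distance is at most $17t/2$. Hence the overlap
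$$o(t)=\int\min\{p(x),p(x+tv)\}\,dx$$
satisfies $o(1/34)\ge1/2$.

By Prékopa's theorem, $o$ is log-concave, and $o(0)=1$. Let $\ell(y,h)$ be the length of the interval $\{s:p(y+sv)>h\}$. Then
$$o(t)=\int_{v^\perp}\int_0^\infty\{\ell(y,h)-t\}_+\,dh\,dy.$$
Monotone convergence and concavity of $\log o$ give
$$\int_{v^\perp}\sup_sp(y+sv)\,dy=-o'(0+)\le34\log2.$$
Thus, given the projection of the group sum on $v^\perp$, its component along $v$ has a unimodal density whose total variation has expectation at most $68\log2$.

Now merge the groups in threes to form eight blocks. Bobkov, Chistyakov and Götze (2014) prove the following: if three independent real variables have densities of total variations $\nu_1,\nu_2,\nu_3$, their sum has Fisher information at most $(\nu_1\nu_2+\nu_1\nu_3+\nu_2\nu_3)/2$. Apply this conditionally on the three projections. The random $\nu_1,\nu_2,\nu_3$ are independent, so the Cauchy–Schwarz inequality yields
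$$|\mathbb E\,\partial_vf(X_l)|\le C\{\mathbb Ef(X_l)^2\}^{1/2}$$
for every unit $v$. The Riesz representation theorem provides $\psi_l$. ∎

**Proof of Lemma 2.** Choose a nearly closest normal law and write it as the law of $A(\mu+Z)$, with $Z$ standard normal. The vector $\tilde X=A^{-1}X$ is centred and log-concave. Under a maximal coupling,
$$\tilde X=H(\mu+Z) \tag{6}$$
on an event whose probability is bounded below in the first case and tends to one in the second.

By (6), every $v^T\tilde X$ with $|v|=1$ has second moment at least $c$. Since $X$ has identity covariance, $\|A\|\le C$.

The vector $\mu$ is also bounded. Otherwise, along a subsequence, $\mu^T\tilde X/|\mu|^2$ would lie within $o(1)$ of one with probability bounded below. This is impossible, because every centred log-concave density $f$ on the line satisfies $|x|f(x)\le C$.

Let $g$ be any polynomial of degree at most four with $\mathbb Eg(Z)=0$ and $\mathbb Eg(Z)^2=1$. It may vary along the sequence. Put $\mathcal E=(\mu+z)\cdot\nabla$. Then
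$$g\{z+t(\mu+z)\}=\sum_{j=0}^4t^j\binom{\mathcal E}{j}g(z).$$
We have $\mathcal E=\mu\cdot\nabla+\Delta-\mathcal L$, where $\Delta$ is the Laplacian and $\mathcal L$ is the Ornstein–Uhlenbeck generator. On polynomials of degree at most four, these three operators have Gaussian $L^2$ norms at most $2|\mu|$, $\sqrt{12k}$ and $4$. Since $\sqrt k(H-1)\to0$, on the event (6) we obtain
$$g(\tilde X-\mu)=g(Z)+o_P(1).$$

Carbery and Wright (2001) show that, under any log-concave law, a polynomial of degree at most four satisfies $\mathbb P(|g|\le t\|g\|_{L^2})\le Ct^{1/4}$, with $C$ absolute. Therefore $\mathbb Eg(\tilde X-\mu)^2=O(1)$. It follows that $\mathbb Eg(\tilde X-\mu)$ is $O(1)$ in the first case and, by uniform integrability, $o(1)$ in the second.

Define symmetric tensors $h_j$ by the expansion
$$\mathbb E\exp\{t^T(\tilde X-\mu)-|t|^2/2\}=1+\sum_{j\ge1}\langle h_j,t^{\otimes j}\rangle/j!.$$
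These are the expected Hermite tensors. Since $g$ was arbitrary, $|h_1|,\dots,|h_4|$ are $O(1)$ in the first case and $o(1)$ in the second. Taking logarithms expresses the third and fourth cumulants of $\tilde X$ as fixed linear combinations of symmetrized tensor products of the $h_j$, with no constant term. They therefore obey the same bounds. As $X=A\tilde X$ and $\|A\|\le C$, so do $2T_3$ and $6T_4$. ∎

**Expansions used in Lemmas 3–5.** Define the quantities in (3) with any centre $\theta^\circ$, other than an observation, in place of $\hat\theta$. For $\theta=\theta^\circ+\sqrt n\,z/D$, put
$$h_i=b_iz/\sqrt n,\qquad\rho_i=|u_i-h_i|=|Y_i-\theta|/d_i .$$
When $\max_i|h_i|\le1/2$,
$$\rho_i-1=-u_i^Th_i+\tfrac12\{|h_i|^2-(u_i^Th_i)^2\}+O(|h_i|^3), \tag{7}$$
$$\rho_i^{-1}-1=u_i^Th_i+\omega_i,\qquad|\omega_i|\le C|h_i|^2. \tag{8}$$
For positive weights $w_i$, let $x_w=n^{-1/2}\sum_iw_iu_i$ and $B_w=\operatorname{Ave}(w_ib_iu_iu_i^T)$. Write $B$ for $B_w$ when all weights equal one. By (8),
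$$\Psi_w(z):=-n^{-1/2}\sum_iw_iU(Y_i-\theta)=\operatorname{Ave}\Big(\frac{w_ib_i}{\rho_i}\Big)z-x_w-B_wz-n^{-1/2}\sum_iw_i\omega_iu_i. \tag{9}$$
This is a positive multiple of the gradient of the convex weighted objective. Suppose that $z^T\Psi_w(z)>0$ on a sphere about the origin on which $\max_i|h_i|\le1/2$. Then the minimizer lies inside that sphere and solves $\Psi_w=0$.

Finally, splitting the sum at $b_i=t$ gives, for $p>j$,
$$\|\operatorname{Ave}(b_i^ju_iu_i^T)\|\le t^j\|\operatorname{Ave}(u_iu_i^T)\|+t^{j-p}\operatorname{Ave}(b_i^p). \tag{10}$$

**Proof of Lemma 3.** Take $\theta^\circ=\hat\theta$ and substitute $F_i=q_id_i$ in (5). The point $m_q$ corresponds to $z=x_F/\operatorname{Ave}(b_iF_i)$. Relative to the law of independent standard exponentials, $F$ has subprobability density
$$\Lambda(F)=\exp\Big[\sum_i\{\log\rho_i-F_i(\rho_i-1)\}\Big]\det(I-K).$$
It suffices to show that $\Lambda\to1$ in probability under the exponential law. Indeed, $\mathbb E\Lambda\le1$ then implies $\mathbb E|\Lambda-1|\to0$.

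Accordingly, take $F=W$. Then $|x_W|=O_P(1)$, $H=1+O_P(n^{-1/2})$ and $\max_i|h_i|=O_P(n^{-1/4})$. By (7) and (10),
$$\sum_i(\rho_i-1)^2\le2|z|^2\|\operatorname{Ave}(b_i^2u_iu_i^T)\|+C|z|^4/n=o_P(1).$$
The exponent in $\Lambda$ therefore equals $-\sum_i\xi_i(\rho_i-1)+o_P(1)$.

Insert (7). The cubic remainder contributes $O_P(n^{-1/2})$. So does the quadratic term, because $\operatorname{Ave}(\xi_ib_i^2)$ and $\operatorname{Ave}(\xi_ib_i^2u_iu_i^T)$ have expected squared norms $O(1/n)$. The linear term contributes
$$\frac1{nH}\sum_{i,j}b_i\xi_i\xi_j\,u_i^Tu_j.$$
Apart from the factor $H^{-1}$, its diagonal part is $\operatorname{Ave}(b_i\xi_i^2)=1+o_P(1)$. Its off-diagonal part is centred, with variance at most $2\|\hat\Sigma\|\operatorname{Ave}(b_i^2)\to0$. The exponent thus tends to one.

The matrix $K$ is positive semidefinite with trace one, and
$$\|K\|\le\|B_W\|/H+4\max_i|h_i|=o_P(1).$$
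Here we used (10) and $\mathbb E|B_W-B|^2=O(1/n)$. Hence $\det(I-K)\to e^{-1}$, and $\Lambda\to1$. ∎

**Proof of Lemma 4.** The vectors $\Sigma^{-1/2}U_i$ are i.i.d., have identity second moment and have squared norm at most $Ck$. Since $k\log k=o(n)$, the matrix Chernoff inequality (Tropp 2012) gives the assertion about $\operatorname{Ave}(U_iU_i^T)$. Assumption 2 gives
$$\operatorname{Ave}(\tau_i)=1+O_P(n^{-1/2}),\qquad\operatorname{Ave}(\tau_i^8)=O_P(1),\qquad\max_i\tau_i=O_P(n^{1/8}).$$

Apply (9) and (10) with centre $\theta^\star$ and unit weights. Uniformly on balls of fixed radius,
$$\Psi(z)=z-n^{-1/2}\sum_iU_i+o_P(1).$$
The middle term is $O_P(1)$. Hence $\zeta|\hat\theta-\theta^\star|=O_P(n^{-1/2})$, and $\hat\theta$ is not an observation with probability tending to one.

When $|\hat\theta-\theta^\star|\le R_i/2$, we have $|s_i-1|+|u_i-U_i|\le4|\hat\theta-\theta^\star|/R_i$. This proves the two bounds on maxima. Since $s_i=1/\rho_i$, equations (8) and (10) give $\sum_i(s_i-1)^2=o_P(1)$.

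The identities $D=\zeta\sum_is_i\tau_i$ and $b_i=n\zeta s_i\tau_i/D$ give the assertions about $D$ and $b_i$. Finally,
$$\sum_i|(n\Sigma)^{-1/2}(u_i-U_i)|^2=O_P(k/n), \tag{11}$$
which gives the assertion about $\hat\Sigma$. ∎

**Proof of Lemma 5.** Take $\theta^\circ=\hat\theta$ and $L=\log^2n$. Let $\mathcal G$ be the event that all of
$$\max_iW_i,\qquad|x_W|,\qquad\sqrt n\,|\operatorname{Ave}(b_i\xi_i)|,\qquad\sqrt n\,|B_W-B|$$
are at most $L$. A seminorm of a log-concave vector exceeds $t$ times its $L^2$ norm with probability at most $Ce^{-ct}$ (Borell 1974). Thus $\mathbb P(\mathcal G^c)\le Cne^{-cL}$.

Equation (10) with $t=k^{1/8}$ gives $\|B\|\le Ck^{-7/8}$. On $\mathcal G$, for $|z|\le2L$,
$$\Big|\operatorname{Ave}\Big(\frac{W_ib_i}{\rho_i}\Big)-1\Big|\le\frac{CL^2}{\sqrt n},$$
$$\Big|n^{-1/2}\sum_iW_i\omega_iu_i\Big|\le\|\hat\Sigma\|^{1/2}\Big(\sum_iW_i^2\omega_i^2\Big)^{1/2}\le\frac{CL^3}{\sqrt{nk}}.$$
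By (9), $z^T\Psi_W(z)>0$ on $|z|=2L$ for large $n$. So $z=D(\theta_W-\hat\theta)/\sqrt n$ lies in this ball and solves $\Psi_W(z)=0$. For a unit vector $v$, on $\mathcal G$,
$$|v^T(z-x_W)|\le\frac{CL^2}{\sqrt n}|v^Tz|+|(Bv)^Tz|+2L|(B_W-B)v|+\frac{CL^3}{\sqrt{nk}}. \tag{12}$$

The point $\theta_W$ always lies in the convex hull of the data, so $|z|\le\sqrt n/\min_ib_i$. The contribution of $\mathcal G^c$ to $\mathbb E|z-x_W|^2$ is therefore smaller than every power of $1/n$.

Put $\sigma=\sup_{|v|=1}\|v^T(z-x_W)\|_{L^2}$. We have $\|v^Tx_W\|_{L^2}\le Ck^{-1/2}$ and
$$\mathbb E|(B_W-B)v|^2=n^{-2}\sum_ib_i^2(u_i^Tv)^2\le Cn^{-3/4}/k.$$
Taking $L^2$ norms in (12) gives
$$\sigma\le C(L^2n^{-1/2}+k^{-7/8})(\sigma+k^{-1/2})+CL^3n^{-3/8}k^{-1/2}.$$
Hence $\sqrt k\,\sigma=O(k^{-7/8}+L^3n^{-3/8})=o(\varepsilon_n)$. The conclusion follows from $e=\sqrt n(z-x_W)/D$ and $\hat\Sigma\succeq I/(Ck)$. ∎

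**Proof of Theorem 2.** The converse follows from Lemma 2 with $H=1$, applied along subsequences. For the bound, we may assume $\kappa^2\le\min(c_0,1)$. Then $\sum_i|a_i|^8\le|T_4|^2\le c_0$, and Lemma 1 applies.

Let $g:\mathbb R^k\to\mathbb R^k$ be smooth and compactly supported, and write $\|g\|_2^2=\mathbb E|g(X)|^2$. Let $M$ be a symmetric tensor of order $r+1\le8$. Integrating by parts once in each of $r$ distinct blocks gives
$$\langle M,\mathbb E\nabla^rg(X)\rangle=\mathbb E\,g(X)^TM[\psi_1,\dots,\psi_r].$$
The $\psi_l$ are independent, so $\mathbb E|M[\psi_1,\dots,\psi_r]|^2\le C^r|M|^2$. Consequently
$$|\langle M,\mathbb E\nabla^rg(X)\rangle|\le C|M|\,\|g\|_2. \tag{13}$$
The same bound holds with a factor $W_i$ inside the expectation: use only the seven blocks that do not contain $i$.

For an exponential variable, $\mathbb E\xi_if(W_i)=\mathbb EW_if'(W_i)$. Iterating this identity gives
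$$\mathbb E\xi_if(W_i)=\sum_{r=1}^6\mathbb Ef^{(r)}(W_i)+\mathbb EW_if^{(7)}(W_i).$$
Apply it to $a_i^Tg(X)$ and sum over $i$. Since $T_2=I$,
$$\mathbb E\{X^Tg(X)-\operatorname{div}g(X)\}=\sum_{r=2}^6\langle T_{r+1},\mathbb E\nabla^rg(X)\rangle+\sum_i\langle a_i^{\otimes8},\mathbb EW_i\nabla^7g(X)\rangle.$$
As $|p_{ij}|\le1$, we have $|T_r|^2=\sum_{i,j}p_{ij}^r\le|T_4|^2$ for $r\ge4$. By (13), the right-hand side is bounded in absolute value by
$$C\Big(|T_3|+|T_4|+\sum_i|a_i|^8\Big)\|g\|_2\le C\kappa\|g\|_2.$$

By duality, the Fisher information of $X$ relative to $\mathrm N_k(0,I)$ is at most $C\kappa^2$. The Gaussian logarithmic Sobolev inequality bounds the relative entropy by half of this information. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3.** By Lemma 3, it suffices to consider $X/H$. Since $\sqrt k(H-1)=O_P(\sqrt{k/n})$, Lemma 2 shows that (3) implies (1) in the list of equivalent statements, and also gives the last assertion. Statement (2) clearly implies statement (3). It remains to show that $\kappa_n\to0$ implies $d_{TV}\{X/H,\mathrm N_k(0,I)\}\to0$.

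Let $Q=(p_{ij})$ and $\bar p=\max_ip_{ii}\le|T_4|^{1/2}\to0$. The matrix $Q$ is an orthogonal projection with $Q\mathbf 1=0$. Since $\mathbf 1^Tb=n$, we have $|(I-Q)b|\ge\sqrt n$. The unit vector $w=(I-Q)b/|(I-Q)b|$ therefore satisfies
$$\max_i|w_i|\le\frac{\max_ib_i+\sqrt{\bar p}\,|b|}{\sqrt n}\to0.$$

Put $\tilde a_i=(a_i,w_i)\in\mathbb R^{k+1}$, so that $\sum_i\tilde a_i\tilde a_i^T=I$. Schur's inequality for entrywise powers gives $\|Q^{\circ m}\|\le\bar p^{\,m-1}$. Hence, for $r\in\{3,4\}$ and $1\le j<r$,
$$\Big|\sum_iw_i^ja_i^{\otimes(r-j)}\Big|^2\le\bar p^{\,r-j-1}\max_i|w_i|^{2j-2}\to0.$$
Also $\sum_iw_i^r\to0$. Thus $\kappa(\tilde a_1,\dots,\tilde a_n)\to0$. By Theorem 2, $\tilde X=\sum_i\xi_i\tilde a_i$ is within $o(1)$ in total variation of $Z\sim\mathrm N_{k+1}(0,I)$.

The vector $b$ belongs to the sum of the range of $Q$ and the span of $w$. Therefore $H=1+v^T\tilde X$ for a vector $v$ with $|v|=|b|/n=O(n^{-1/2})$.

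The map $z\mapsto z/(1+v^Tz)$ is a bijection between complements of hyperplanes, with Jacobian $|1+v^Tz|^{-(k+2)}$. Put $t=v^TZ$. The pullback of the standard normal law under this map has the following log likelihood ratio, relative to the standard normal law, at $Z$:
$$\tfrac12|Z|^2\{1-(1+t)^{-2}\}-(k+2)\log|1+t|=t(|Z|^2-k-2)+O_P(k/n)=o_P(1).$$
Hence $Z/(1+v^TZ)$ is within $o(1)$ of $Z$ in total variation. Projecting onto the first $k$ coordinates proves the claim. ∎

**Proof of Theorem 4.** By Lemma 4 and Theorem 3, it suffices to determine the order of $\kappa_n$.

We first replace $u_i$ by $U_i$. Suppose that two families $(v_i)$ and $(v_i')$ have Gram matrices of bounded operator norm. Then, for $r=3,4$,
$$\Big|\sum_iv_i^{\otimes r}-\sum_i(v_i')^{\otimes r}\Big|^2\le C\sum_i|v_i-v_i'|^2.$$
Indeed, up to the order of the factors, the difference telescopes into terms $\sum_i(v_i-v_i')\otimes g_i$. The Gram matrix of the $g_i$ is an entrywise product of bounded Gram matrices, so it has bounded operator norm.

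Put $Z_i=\Sigma^{-1/2}U_i$. The preceding inequality, (11) and Lemma 4 give
$$|T_r|=\{1+o_P(1)\}\Big|n^{-r/2}\sum_iZ_i^{\otimes r}\Big|+o_P(1),\qquad r=3,4. \tag{14}$$
We have $k/C\le|Z_i|^2\le Ck$ and $\mathbb E(Z_1^TZ_2)^2=k$. Hence
$$\mathbb E\Big|n^{-2}\sum_iZ_i^{\otimes4}\Big|^2\le C(k^4/n^3+k^3/n^2)\le C\gamma_n. \tag{15}$$

Let $M=\mathbb EZ_1^{\otimes3}$ and $V_i=Z_i^{\otimes3}-M$. Then $|M|^2=\beta\le Ck^2$, so $|V_i|^2\asymp k^3$ surely for large $k$. The covariance operator $\mathcal K$ of $V_i$ satisfies
$$\|\mathcal K\|^2\le|\mathcal K|^2\le\mathbb E(Z_1^TZ_2)^6\le Ck^5.$$
Now expand:
$$\Big|n^{-3/2}\sum_iZ_i^{\otimes3}\Big|^2=\frac\beta n+\frac1{n^3}\sum_i|V_i|^2+\frac2{n^2}\sum_i\langle M,V_i\rangle+\frac1{n^3}\sum_{i\ne j}\langle V_i,V_j\rangle.$$
The sum of the first two terms has exact order $\gamma_n$. The last two terms are centred, with variances at most $C\beta k^{5/2}/n^3$ and $Ck^5/n^4$. Both variances are $o(\gamma_n^2)$.

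With (14) and (15), this shows that $\kappa_n\to0$ in probability if $\gamma_n\to0$. In every case it also shows that $\kappa_n\ge c\sqrt{\gamma_n}-o_P(1)$ with probability tending to one. Applying Theorem 3, along subsequences where necessary, proves all the assertions. ∎

**Proof of Theorem 5.** Note that $k\varepsilon_n=\sqrt k+k^2/n$.

*Posterior quantities.* Lemma 4 and $\mathbb E\tau^{-\delta}\le C$ verify the conditions of Lemma 5 in probability for each sample. Let $\hat\phi$ be the sample version of $\phi$, and put $S_0=\sum_j\hat S_j$. Under the posterior,
$$S_0^{-1/2}(\phi-\hat\phi)=X+e,\qquad X=\sum_i\xi_i\hat a_i,\qquad\mathbb E\,ee^T\preceq o_P(\varepsilon_n^2)I.$$
Here the sum runs over all observations, $\sum_i\hat a_i\hat a_i^T=I$, and $\max_i|\hat a_i|^2=O_P(k/n)$. The standardized posterior therefore has mean $o_P(\varepsilon_n)$ and covariance $I+o_P(\varepsilon_n)$ in operator norm. Also $\mathbb E|e|^2=o_P(k\varepsilon_n^2)$. It follows that
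$$(\phi-\bar\phi)^TS^{-1}(\phi-\bar\phi)=|X|^2+o_P(k\varepsilon_n).$$

We use the following result of de Jong (1987). Let $\eta_i$ be i.i.d. with mean zero, variance one and finite fourth moment. If $M$ is symmetric with zero diagonal and $\|M\|/|M|\to0$, then $\eta^TM\eta/(\sqrt2|M|)\rightsquigarrow\mathrm N(0,1)$.

The off-diagonal part of $(\hat a_i^T\hat a_l)$ has operator norm at most one and squared Euclidean norm $k\{1+o_P(1)\}$. The diagonal part of $|X|^2$ has mean $k$ and variance $o_P(k)$. Hence $(|X|^2-k)/\sqrt{2k}\rightsquigarrow\mathrm N(0,1)$, and
$$r_{1-\alpha}=k+z_\alpha\sqrt{2k}+o_P(k\varepsilon_n). \tag{16}$$
Let $T_0=(\hat\phi-\phi_0)^TS_0^{-1}(\hat\phi-\phi_0)$. We show below that $T_0=O_P(k)$, and then the same moment bounds give
$$T=T_0+o_P(k\varepsilon_n). \tag{17}$$

*Sampling distribution.* Write $i\in j$ when observation $i$ belongs to sample $j$. Define
$$N=\sum_j\sum_{i\in j}\frac{U_iU_i^T}{(n_j\zeta_j)^2},\qquad a_i=\frac{(-1)^{j-1}N^{-1/2}U_i}{n_j\zeta_j}\quad(i\in j),$$
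$$\mu_j=\sum_{i\in j}a_i,\qquad\nu_j=\sum_{i\in j}\tau_ia_i,\qquad\mu=\sum_j\mu_j,\qquad w=N^{-1/2}(\phi^\star-\phi_0).$$
Then $\sum_ia_ia_i^T=I$. By Lemma 4, $\max_i|a_i|^2=O_P(k/n)$ and $\Omega^{-1/2}N\Omega^{-1/2}=I+o_P(1)$.

Condition on the centred observations up to sign. This fixes $N$, $w$ and the $\tau_i$, while the $a_i$ have independent fair signs. Conditional first and second moments give
$$|\mu_j|+|\nu_j|=O_P(\sqrt k),\qquad\mu^Tw=O_P(|w|),$$
$$\mu^T\mu_j=\sum_{i\in j}|a_i|^2+O_P(\sqrt k),\qquad\mu^T\nu_j=\sum_{i\in j}\tau_i|a_i|^2+O_P(\sqrt k).$$
Replacing $N$ by $\Omega$ and using Chebyshev's inequality yields
$$\mu^T\mu_j=t_j+o_P(k),\qquad\mu^T\nu_j=t_j'+o_P(k),\qquad|w|^2=\Delta_n+o_P(\sqrt k). \tag{18}$$
De Jong's theorem, applied to the signs, gives
$$Z_n:=(|\mu|^2-k)/\sqrt{2k}\rightsquigarrow\mathrm N(0,1).$$

Within sample $j$, the equation $\sum_{i\in j}u_i=0$ gives the exact identities
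$$D_j(\hat\theta_j-\theta_j^\star)=\sum_{i\in j}s_iU_i,\qquad u_i=s_iU_i-\frac{b_i}{n_j}\sum_{l\in j}s_lU_l. \tag{19}$$
By Lemma 4, both $D_j/(n_j\zeta_j)-1$ and $\max_i|s_i-1|$ are $o_P(\varepsilon_n)$. Use the inequality $|\sum_ic_ia_i|^2\le\sum_ic_i^2$, together with the bounds $\sum_i(s_i-1)^2=o_P(1)$ and $\sum_i\tau_i^2(s_i-1)^2=O_P(1)$ from the same lemma. This gives
$$\sum_{i\in j}s_ia_i=\mu_j+o_P(1),\qquad\sum_{i\in j}b_is_ia_i=\nu_j+o_P(\sqrt k).$$
Also $n_j^{-1}\sum_{i\in j}b_i^2=\mathbb E_j\tau^2+o_P(1)$. Substituting in (19), we obtain
$$N^{-1/2}(\hat\phi-\phi_0)=\mu+w+o_P(\sqrt k\,\varepsilon_n),$$
$$N^{-1/2}S_0N^{-1/2}=I-G+o_P(\varepsilon_n),\qquad G=\sum_j\frac{\nu_j\mu_j^T+\mu_j\nu_j^T-(\mathbb E_j\tau^2)\mu_j\mu_j^T}{n_j}.$$

Since $\|G\|=O_P(k/n)$, the inverse of $N^{-1/2}S_0N^{-1/2}$ is $I+G+o_P(\varepsilon_n)$. By (18), $\mu^TG\mu=A_n+o_P(k^2/n)$ and $|w|=O_P(k^{1/4})$. Consequently
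$$T_0=k+\sqrt{2k}\,Z_n+\Delta_n+A_n+o_P(k\varepsilon_n).$$
Together with (16) and (17), this proves (4). Both consequences follow directly. ∎

## 7. Discussion

For symmetric data, the normal approximation and the credible ellipsoid break down at the same order $n^{2/3}$, but for different reasons. Normality fails because the exponential weights are skewed: the standardized third cumulant has squared norm of order $k^3/n^2$ even when the population skewness is zero. The test fails because the posterior covariance depends on the estimation error along that error's own direction. This shifts the statistic by order $k^2/n$, against a standard deviation of order $\sqrt k$.

The criterion $\kappa$ can be computed from the data without posterior sampling, and it is not specific to the spatial median. Take $b_i=1$ in the proof of Theorem 3 and omit Lemma 3. The argument then shows that the Bayesian bootstrap posterior of any $k=o(n)$ linear functionals is asymptotically normal exactly when $\kappa\to0$. Here $\kappa$ is computed from the centred values of the integrands, assumed to span $\mathbb R^k$.

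The results concern the noninformative limit used by the tests, and do not cover a positive prior mass. Assumption 1 excludes strongly spiked scatter matrices, and the size formula requires central symmetry. The exact limit of the total variation distance when $k^3/n^2\to c\in(0,\infty)$ is not determined here.
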